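# PRODUCTION SETS WITH INDIVISIBILITIES: THE NUMBER OF NEIGHBORS OF A RANDOM TECHNOLOGY

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

| Section | |
|---|---|
| I | Introduction |
| II | Some Remarks on Random Lattices |
| III | The Configurations Which Span a Small Simplex |
| IV | The Probability that a Simplex Is Free of Lattice Points |
| V | Programs with n Variables and n Inequalities |
| VI | Programs with Additional Inequalities |
| VII | The Application to Integral Data |
| VIII | A Comparison with the Worst Case |
| | Bibliography |

## I. Introduction

When activities can be operated only at integral levels, prices no longer suffice to recognize an optimal plan. Scarf [1979] proposed a test based on quantities. The plan is compared with a finite set of neighbors, which depends on the technology and not on the endowment. He showed that there is a unique smallest neighborhood system for which this test is conclusive. Its size measures what is lost when the pricing test is given up.

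Even for programs with $n$ variables and $n$ inequalities, this size is known only in special cases. There are six neighbors if $n=2$. There are $2^{n+1}-2$ for the Leontief matrices, which generalize that case [Scarf, 1986]. When $n=3$ the number is already unbounded [Scarf, 1985; Shallcross, 1992]. Much is known about the structure of the system: its topology [Bárány, Howe, Scarf, 1994], its generating function [Barvinok, Woods, 2003], and the relations among its face numbers [Björner, 2000]. These results do not say how large the system is for a technology that has not been specially constructed.

I shall answer this question for large $n$. Let $A$ be a real $(m+1)\times n$ matrix of rank $n$, whose row 0 is the objective. Let $X=AZ^n$ be the production set, and let $E$ be the subspace of $R^{m+1}$ that it spans. We assume that $E$ contains no non-negative vector other than 0. The set $X$ is *non-degenerate* if none of its non-zero vectors has a zero coordinate. For a finite set $F\subset E$ put
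$$K(F)=\{x\in E:\ x\ge\min F\},$$
the minimum being taken coordinate by coordinate.

**1.1 [Definition].** A set $F$ of $k+1$ vectors in $X$ is a *$k$-face* if no $x\in X$ exceeds $\min F$ in every coordinate. The number of $k$-faces, up to translation, is $f_k$. A vector $h$ is a *neighbor* of the origin if $\{0,h\}$ is a 1-face.

In the non-degenerate case the faces are the subsets of Scarf's primitive sets which contain no slack vectors. There are $2f_1$ neighbors.

The subspace $E$ describes what could be produced if the activities were divisible. We hold it fixed and draw $X$ from the unique $SL(E)$-invariant probability distribution on the lattices of determinant one in $E$. The unit of volume has no effect on $f_k$. I call $X$ a *random lattice*. It is non-degenerate with probability one.

**1.2 [Theorem].** Let $m=n$ and let $X$ be a random lattice. Fix $k\ge1$. As $n\to\infty$,
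$$f_k\Big/\frac1{k+1}\binom{(k+1)n}{n}\ \longrightarrow\ 1\quad\text{in probability.}$$
In particular, the number of neighbors is $(1+o(1))\binom{2n}{n}$ with probability tending to one. Moreover, for each $t>0$, the proportion of these $k$-faces with $\operatorname{vol}K(F)\le t$ converges in probability to
$$\int_0^t \frac{e^{-v}v^{k-1}}{(k-1)!}\,dv .$$

A typical technology thus has roughly the square of the number of neighbors of a Leontief technology. The rate of growth $4^n$ persists when there are somewhat more inequalities. This covers $n$ non-negative activities and a much smaller number $d$ of commodities, provided the matrix is in general position.

**1.3 [Theorem].** There are absolute constants $c_0,C>0$ with the following property. Let $d=m+1-n$. Suppose that no $n\times n$ minor of $A$ vanishes, let $\kappa$ be the largest ratio of two such minors in absolute value, and put $\ell=n+\log\kappa$. If $d\log\ell\le c_0n$, then a random lattice in $E$ satisfies
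$$(1-o(1))\binom{2n}{n}\ \le\ 2f_1\ \le\ \ell^{Cd}\binom{2n}{n}$$
with probability tending to one as $n\to\infty$. If $d\log\ell=o(n)$, the number of neighbors is therefore $(4+o(1))^n$.

Random lattices arise as limits of problems with large integral coefficients. Given positive integers $a_0,\dots,a_n$ without a common factor, let $\beta_k$ be the $k$th Betti number of the ring generated over a field by $t^{a_0},\dots,t^{a_n}$, as a module over the polynomial ring in $n+1$ variables. Thus $\beta_1$ is the number of minimal relations among the $a_i$. It is also the least number of moves which connect the non-negative solutions of every knapsack equation $\sum a_ix_i=b$.

**1.4 [Theorem].** Choose $(a_0,\dots,a_n)$ uniformly among the vectors in $\{1,\dots,M\}^{n+1}$ without a common factor. For fixed $k\ge1$ and $\varepsilon>0$,
$$\lim_{n\to\infty}\ \lim_{M\to\infty}\ \Pr\left\{\left|\,(k+1)\beta_k\Big/\binom{(k+1)n}{n}-1\right|>\varepsilon\right\}=0 .$$

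The closest earlier work is of two kinds. Bárány and Scarf [1998] and Peeva and Sturmfels [1998] showed that almost all lattices are generic, and the latter identified $\beta_k$ with $f_k$ for generic lattices. Marklof [2010] used random lattices to find the limiting distribution of the Frobenius number, which measures the *largest* simplex $K(F)$. Our problem is to count these simplices.

The method comes from the observation that a random lattice meets a fixed set much as a Poisson process does [Rogers, 1956; Södergren, 2011]. In our problem the sets are exponentially numerous, and they are determined by the lattice itself. We shall therefore need a conditional form of this observation.

The theorems concern most technologies, not all of them. They keep $k$ fixed, and so do not count the full primitive sets, for which $k=n$. In 1.4 I give no estimate of how large $M$ must be in terms of $n$.

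## II. Some Remarks on Random Lattices

We collect the published results which will be used. An $r$-tuple of vectors in $X$ is a *partial basis* if it can be extended to a basis of $X$.

**2.1 [Theorem]** [Siegel, 1945; Rogers, 1955]. Let $r<n$, and let $\psi\ge0$ be a Borel function on $E^r$. The sum of $\psi$ over the linearly independent $r$-tuples in a random lattice has mean $\int\psi$. The sum over the partial bases has mean $z^{-1}\int\psi$, where $z=\zeta(n)\zeta(n-1)\cdots\zeta(n-r+1)$.

For fixed $r$ we have $z=1+O(2^{-n})$.

The same unfolding of the invariant measure describes the lattice when a partial basis $w=(w_1,\dots,w_r)$ is given. Choose volume-preserving coordinates $E=R^r\times R^{n-r}$ in which the $w_l$ are the first $r$ unit vectors. They generate the lattice $W=Z^r\times\{0\}$. Let $Y$ be a random lattice in $R^{n-r}$, and let $\chi:Y\to R^r/Z^r$ be a uniformly distributed homomorphism. Denote by $P_w$ the distribution of the lattice
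$$\{(x,y):\ y\in Y,\ x\equiv\chi(y)\bmod Z^r\}.$$
This is the invariant measure for the stabilizer of $w$, which is the semidirect product of $SL_{n-r}(R)$ and $R^{r\times(n-r)}$. For every Borel function $\Psi\ge0$ we have

**2.2**
$$\text{mean of}\sum_{w\text{ a partial basis}}\Psi(w,X)\ =\ z^{-1}\int\!\!\int\Psi(w,X)\,dP_w(X)\,dw .$$

Linear dependencies among the lattice points of a set are rare.

**2.3 [Theorem]** [Rogers, 1956, 1957]. Fix $j$, and let $n$ be large. Let $S=-S$ be a Borel set of volume $v$. Consider the linearly dependent $j$-tuples of non-zero points of $X\cap S$, no two of which are equal or opposite. Their mean number is at most $C_j(3/4)^{n/2}(1+v)^{j-1}$.

Rogers states this as the error in the $j$th moment of the number of non-zero lattice points in $S$. His main term is exactly the contribution of the tuples which become independent when repetitions up to sign are removed. His rearrangement inequality reduces a general $S$ to a ball.

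**2.4 [Theorem]** [Ordentlich, Regev, Weiss, 2022]. There is an absolute constant $c_1>0$ such that the following holds for large $n$. If $K$ is a convex body of volume greater than $n^4$, then, with probability at least $1-e^{-c_1n}$, every translate of $K$ has a point of $X$ in its interior.

These authors show that the lattice translates of a convex body whose volume is a suitable constant times $n^3$ cover the space with this probability. The form given here follows because $X=-X$.

**2.5 [Theorem]** [Rogers, Shephard, 1957, 1958]. Let $K$ be a convex body in $R^n$. Then $\operatorname{vol}(K-K)\le\binom{2n}{n}\operatorname{vol}K$. Also, the volume of the projection of $K$ on $R^{n-r}$, multiplied by the volume of any section parallel to $R^r$, is at most $\binom nr\operatorname{vol}K$.

## III. The Configurations Which Span a Small Simplex

In Sections III to V we take $m=n$. Then $E$ is a hyperplane with a positive normal. Multiplying the coordinates by positive numbers does not change the faces, so we may assume that
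$$E=\{x:\ x_0+\dots+x_n=0\},$$
with volume element $dx_1\cdots dx_n$. Write $\|x\|=\sum|x_i|$. The integer $k$ is fixed, and constants may depend on it.

For $h=(h_1,\dots,h_k)\in E^k$ put
$$\alpha(h)=\min[0,h_1,\dots,h_k],\qquad s(h)=-\sum_i\alpha_i(h).$$
The set $K(h)=\{x\in E:x\ge\alpha(h)\}$ is a simplex. We call $s(h)$ its *size*. Its volume is
$$V(h)=s(h)^n/n!,$$
and each of its points has norm at most $2s(h)$. Let
$$\nu_k=\binom{(k+1)n}{n}.$$

**3.1 [Lemma].** The set of $h\in E^k$ with $V(h)\le t$ has measure $\nu_kt^k$.

This is the case of equality in an inequality of Schneider [1970]. I give a derivation because it will be needed again.

Let $\epsilon_0,\dots,\epsilon_k$ be independent exponential variables with mean one. The vector $\xi=(\epsilon_1-\epsilon_0,\dots,\epsilon_k-\epsilon_0)$ has the positive density
$$\rho(\xi)=\frac1{k+1}\exp\Big((k+1)\min[0,\xi_1,\dots,\xi_k]-\sum\xi_l\Big)\le1 .$$
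Regard $h$ as a matrix with $n+1$ rows, which sum to zero. The product of $\rho$ over these rows is
$$(k+1)^{-n-1}e^{-(k+1)s(h)}.$$
The integral $\omega$ of this product over $E^k$ is the density, at the origin, of a sum of $n+1$ independent copies of $\xi$. That sum is a vector of differences of $k+1$ independent gamma variables. Therefore
$$\omega=\int_0^\infty\Big(\frac{u^ne^{-u}}{n!}\Big)^{k+1}du=\frac{((k+1)n)!}{(k+1)^{(k+1)n+1}(n!)^{k+1}} .$$
On the other hand, $s$ is positively homogeneous and $E^k$ has dimension $kn$, so that
$$\int e^{-(k+1)s(h)}dh=\operatorname{vol}\{s\le1\}\,\frac{(kn)!}{(k+1)^{kn}} .$$
Comparison gives $\operatorname{vol}\{s\le1\}=\nu_k/(n!)^k$. The lemma follows by homogeneity.

We shall be counting both single tuples and pairs of tuples. Fix a number $T\ge2$ and define
$$D_1=\{h:\ V(h)\le n^4\},\qquad D_2=\{(h,h'):\ 1/T\le V(h),V(h')\le T\}.$$
A member $w=(w_1,\dots,w_r)$ of either domain will be called a *configuration*; here $r=k$ or $r=2k$. We write $s=s(h)$ and $s'=s(h')$. On $D_2$ the ratio $s'/s$ tends to one uniformly. A subset of a domain is *negligible* if its share of the measure of the domain is exponentially small in $n$.

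**3.2 [Lemma].** Let $O$ be a non-empty open subset of $R^r$. There is an $\eta>0$, depending only on $O$ and $k$, such that outside a negligible set of configurations at least $\eta n$ rows of the matrix $(n/s)w$ lie in $O$.

Let $\sigma$ be the probability distribution on $E^k$ with density proportional to $e^{-(k+1)s(h)}$. By homogeneity, the direction $h/s(h)$ has the same distribution under $\sigma$ as under the uniform distribution on $D_1$. On $D_2$ the two directions are independent, and each has this distribution. We may therefore generate the directions from $\sigma$.

Choose a ball $B$ and a number $\varepsilon>0$ with the following property: a point of $B$ is carried into $O$ whenever each block of $k$ coordinates is multiplied by a factor within $\varepsilon$ of $(k+1)/k$. Under $\sigma$ the variable $(k+1)s$ has the gamma distribution with parameter $kn$. Hence $n/s$ is within $\varepsilon/2$ of $(k+1)/k$, except with exponentially small probability. Since the ratio of the two sizes in $D_2$ tends to one, it is enough to show that a fixed proportion of the rows lies in $B$.

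If the rows were independent, with density $\rho$ in each block, this would fail only with exponentially small probability. Under $\sigma$ the joint density of rows $1,\dots,n$ is at most $1/\omega$ times the density of independent rows, because $\rho\le1$. By Stirling's formula $1/\omega=O(n^{k/2})$. The probability of failure thus remains exponentially small, and 3.2 is established.

**3.3 [Lemma].** There is an $\eta>0$, depending only on $k$, such that every configuration outside a negligible set has the following properties. Here $W$ is the group generated by $w_1,\dots,w_r$.

1. $\|\sum u_lw_l\|\ge\eta s\max|u_l|$ for all real $u$.
2. In $D_1$: no point of $W$ is interior to $K(h)$.
3. In $D_2$: $\|\alpha(h)-\alpha(h')-x\|\ge\eta s$ for every $x\in W$.

For the first property, apply 3.2 to the open cubes of half-side $1/2r$ centered at the unit vectors of $R^r$. Suppose that $|u_l|$ is the largest coordinate of $u$ in absolute value. Every row $\xi$ in the $l$th cube then has $|u\cdot\xi|\ge|u_l|/2$, and we sum over these rows.

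Given the first property, the other two can fail at $x=\sum u_lw_l$ only for $u$ in a fixed finite set of integral vectors. We treat these vectors one at a time.

For the second property, observe that the set
$$\{\xi:\ u\cdot\xi\le\min[0,\xi_1,\dots,\xi_k]\}$$
has a non-empty interior. This is because an integral $u$ is either a vertex of the unit simplex in $R^k$ or lies outside that simplex. A row in this set provides a coordinate with $x_i\le\alpha_i(h)$.

For the third property, use the open set on which
$$\big|\min[0,\xi_1,\dots,\xi_k]-\min[0,\xi_{k+1},\dots,\xi_{2k}]-u\cdot\xi\big|>1 .$$
It is non-empty, since the expression is positively homogeneous and not identically zero. After $\eta$ is decreased, if necessary, all three properties hold.

Configurations with these properties will be called *regular*.

## IV. The Probability that a Simplex Is Free of Lattice Points

Let $w$ be regular, and use the coordinates of 2.2. Let $U$ be the interior of $K(h)$, or the union of the interiors of $K(h)$ and $K(h')$. Accordingly put $v=V(h)$ or $v=V(h)+V(h')$. Let $\bar U$ be the image of $U\cup(-U)$ in
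$$E/W=(R^r/Z^r)\times R^{n-r}.$$
Denote its volume by $2\lambda$ and its projection on $R^{n-r}$ by $S$.

**4.1 [Lemma].** Uniformly over regular configurations, $\lambda=(1+o(1))v$ and $\operatorname{vol}S=O(n^{r+4})$.

Let $K_1,K_2,\dots$ be the two or four simplices $\pm K(h)$, $\pm K(h')$. Their volumes add up to $2v$. The volume lost in passing to $E/W$ is at most
$$\sum\operatorname{vol}\big(K_a\cap(K_b+x)\big),$$
summed over $a$, $b$ and $x\in W$, with the terms $a=b$, $x=0$ omitted. A term vanishes unless $\|x\|\le8s$. By the first property in 3.3 the number of remaining terms is bounded. It suffices to show that each is $o(v)$.

Suppose that the two simplices have the same orientation. After a change of sign, if necessary, they are $\{y\ge\alpha\}$ and $\{y\ge\alpha'\}$, with sizes $s_a$ and $s_b$. Their intersection is empty or is a simplex of size
$$-\sum\max[\alpha_i,\alpha_i']=\tfrac12\big(s_a+s_b-\|\alpha-\alpha'\|\big).$$
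By the first or third property this is at most $(1-\eta/3)s$ for large $n$. The volume of the intersection is then at most $(1-\eta/3)^nv$.

Suppose that the orientations are opposite. Identify $K_a$ with $\{y\ge0:\sum y_i=s_a\}$. The intersection, if non-empty, is cut out by inequalities $y_i\le t_i$, where $t_i\ge0$ and $\sum t_i=s_a+s_b\le3s_a$. At least half of the $t_i$ are no larger than $6s_a/(n+1)$.

A uniform point of $K_a$ has coordinates $s_a\epsilon_i/\sum\epsilon_j$, with independent exponential $\epsilon_i$. If it belongs to the intersection, then either $\sum\epsilon_j>2(n+1)$, or $\epsilon_i\le12$ for a prescribed half of the indices. Both events have exponentially small probability. This proves the first assertion.

For large $n$ each $K_a$ contains a translate of every segment $[0,w_l/2]$. By convexity it contains the average of these $r$ segments, which is a cube of side $1/2r$ parallel to $R^r$. By 2.5 its projection has volume at most $(2r)^r\binom nr\operatorname{vol}K_a$. The second assertion follows.

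**4.2 [Lemma].** The following estimates hold uniformly over regular configurations.

1. If $V(h)\le T$, the $P_h$-probability that $\{0,h_1,\dots,h_k\}$ is a face is $e^{-V(h)}+o(1)$.
2. If $2\le V(h)\le n^4$ and $n$ is large, this probability is at most $C\,V(h)^{-k-1}$, where $C$ depends only on $k$.
3. For $w=(h,h')\in D_2$, the $P_w$-probability that both tuples form faces with the origin is at most $e^{-V(h)-V(h')}+o(1)$.

Let $N$ be the number of pairs $\pm y$ of non-zero points of $Y$ for which $(\chi(y),y)\in\bar U$. Then $N=0$ exactly when $U$ contains no point of $X\setminus W$. For a single tuple, the second property in 3.3 shows that this is equivalent to being a face. For a pair it is a necessary condition.

We compute the factorial moments of $N$. The quantity $2^jN(N-1)\cdots(N-j+1)$ counts the tuples $(y_1,\dots,y_j)$ of non-zero points of $Y$, no two equal or opposite, for which every $(\chi(y_i),y_i)$ lies in $\bar U$.

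If the $y_i$ are linearly independent, the values $\chi(y_i)$ are independent and uniform. By 2.1, applied in $R^{n-r}$, these tuples contribute exactly $(2\lambda)^j$ to the mean. The remaining tuples lie in $S$ and are bounded by 2.3. Hence, for each fixed $j$,
$$\text{mean of }N(N-1)\cdots(N-j+1)=\lambda^j+O\big((3/4)^{n/2}(1+\operatorname{vol}S)^{j-1}\big).$$
By 4.1 the error is exponentially small.

When $\lambda$ is bounded, the Bonferroni inequalities now give $P_w(N=0)=e^{-\lambda}+o(1)$. This proves the first and third statements.

For the second statement, expand $(N-\lambda)^{2k+2}$ in falling factorials of $N$. The coefficients are polynomials in $\lambda$, and $\lambda\le n^4$. The mean of this power therefore differs by $o(1)$ from the corresponding central moment of the Poisson distribution. That moment is $O(\lambda^{k+1})$ for $\lambda\ge1$. Markov's inequality gives $P_h(N=0)=O(\lambda^{-k-1})$, as required.

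## V. Programs with n Variables and n Inequalities

We can now prove Theorem 1.2. Let us say that $h$ is a *face tuple* if $\{0,h_1,\dots,h_k\}$ is a $k$-face. Each translation class of $k$-faces gives exactly $(k+1)!$ face tuples. It is enough to show that, for $0<t\le\infty$, the number of face tuples with $V(h)\le t$, divided by $\nu_k$, converges in probability to

**5.1**
$$\int_0^te^{-v}\,kv^{k-1}\,dv .$$

By 2.4, with probability tending to one every face tuple lies in $D_1$. Let $s^*$ be the size of a simplex of volume $n^4$, and put $\delta=\min[\eta/3,1/4]$. Let $G$ be the event that every non-zero $x\in X$ has $\|x\|>\delta s^*$. By 3.1 with $k=1$, the ball $\|x\|\le\delta s^*$ has volume at most $n^4(2\delta)^n$. Therefore $\Pr(G)\to1$.

On $G$, a packing argument shows that a subspace of dimension $j$ contains at most $(1+4/\delta)^j$ lattice points of norm at most $2s^*$. Every vector in a tuple from $D_1$ has norm at most $2s^*$. We shall combine these facts with the inequality

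**5.2**
$$\nu_j/\nu_k\le\big((j+1)/(k+1)\big)^n\qquad(0\le j<k).$$

We first discard four kinds of lattice tuples in $D_1$.

*Linearly dependent tuples.* Such a tuple has a maximal independent subtuple with $j<k$ members, whose simplex has volume at most $n^4$. The mean number of these subtuples is at most $n^{4j}\nu_j$. On $G$ each has a bounded number of completions. By 5.2 the contribution is $o(\nu_k)$ in probability.

*Independent tuples which are not partial bases.* Their mean number is $(1-z^{-1})n^{4k}\nu_k=o(\nu_k)$.

*Irregular partial bases.* Their mean number is $o(\nu_k)$, by 3.3.

*Regular partial bases which are face tuples, with $V<1/T$ or $V>T$.* By 2.2, 3.1 and the second part of 4.2, their mean number is at most
$$\nu_k\Big(T^{-k}+C\int_T^\infty v^{-k-1}\,kv^{k-1}\,dv\Big)=O(\nu_k/T).$$

Now take $T>1/t$ and let $J=[1/T,\min(t,T)]$. On $G$, let $Q$ be the number of face tuples which are partial bases and have $V(h)\in J$. Off $G$, put $Q=0$. Write
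$$I=\int_Je^{-v}kv^{k-1}dv .$$

To find the mean of $Q$, we check that $P_h(G)\to1$ uniformly over regular $h$ with $V(h)\in J$. For large $n$ we have $s(h)\ge s^*/2$, so the non-zero points of $W$ have norm at least $\eta s^*/2>\delta s^*$. Under $P_h$, the mean number of points of $X\setminus W$ in the ball $\|x\|\le\delta s^*$ equals the volume of the ball, by 2.1 applied to $Y$. This volume tends to zero. It follows from 2.2, 3.1 and the first part of 4.2 that
$$\text{mean of }Q=(I+o(1))\,\nu_k .$$

The square $Q^2$ counts pairs $(h,h')\in D_2$, which we divide into three classes.

1. The $2k$ vectors form a regular partial basis. By 2.2 and the third part of 4.2, these pairs contribute at most $(I^2+o(1))\nu_k^2$ to the mean.
2. The vectors are independent, but are irregular or are not a partial basis. As above, the contribution is $o(\nu_k^2)$.
3. The vectors are dependent. Extend $h$ to a maximal independent family by adding $j<k$ of the vectors of $h'$. The mean number of such families is $O(T^{k+j}\nu_k\nu_j)$, and on $G$ each has a bounded number of completions. By 5.2 the contribution is again $o(\nu_k^2)$.

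The variance of $Q/\nu_k$ therefore tends to zero, and $Q/\nu_k\to I$ in probability. Letting $T$ tend to infinity gives 5.1. For $t=\infty$ the integral equals $k!$, so that $f_k/\nu_k\to1/(k+1)$. The proof of Theorem 1.2 is complete.

The argument also locates the neighbors. For $k=1$ we have $s(h)=\|h\|/2$. With probability tending to one, all neighbors lie in the ball $\|h\|\le2s^*$. On average this ball contains $n^4\binom{2n}{n}$ non-zero lattice points. For a random technology, then, the lattice points of an explicit ball form a valid neighborhood system, which exceeds the minimal one by only a polynomial factor.

## VI. Programs with Additional Inequalities

We turn to Theorem 1.3. Taking $c_0\le1$, we may assume that $d\le n$.

Since $E$ contains no non-negative vector but 0, the rows of $A$ satisfy a linear relation with positive coefficients. A non-negative relation with minimal support involves exactly $n+1$ rows, because any $n$ rows are independent. If we retain only these coordinates we obtain a random lattice to which 1.2 applies. Its neighbors remain neighbors when the other coordinates are restored. This gives the lower bound.

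For the upper bound we approximate the bodies $K(h)=K(\{0,h\})$ by members of a short list. The idea of doing so is due to Kannan, Lovász and Scarf [1990]. Measure volume in $E$ by a fixed set $J_0$ of $n$ coordinates. By Cramer's rule, any $n$ coordinates of a vector in $E$ determine the others, with coefficients at most $\kappa$ in absolute value.

Let $\bar e_i$ be the image of the $i$th unit vector in $R^{m+1}/E$. Any $d$ of these vectors form a basis, in which the others have coefficients at most $\kappa$ in absolute value. For $b\in R^{m+1}/E$, let $P(b)$ be the polytope of non-negative vectors with image $b$. Write $b\le b'$ if $b'-b$ is a non-negative combination of the $\bar e_i$. In that case $P(b')$ contains a translate of $P(b)$.

The body $K(h)$ is a translate of $P(b(h))$, where
$$b(h)=\sum\max[0,-h_i]\,\bar e_i=\tfrac12\sum|h_i|\,\bar e_i .$$

**6.1 [Lemma].** Put $L=4n^3\kappa^3$ and $\theta=(2L)^{-n}$. With probability tending to one, every neighbor satisfies $\theta\le|h_i|\le L$ for all $i$.

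Let $\mu=\max|h_i|$. At most $n-1$ coordinates of $h$ are smaller than $\mu/n\kappa$ in absolute value. Select $d$ of the other coordinates, and let $J$ consist of the remaining $n$.

If $x\in E$ and $0\le x_j\le\mu/(2n^2\kappa^2)$ for all $j\in J$, then the vector with coordinates $|h_i|/2+x_i$ is non-negative. It follows that $K(h)$ contains a cube of side $\mu/(2n^3\kappa^3)$ in the coordinates $J_0$. By 2.4, with probability tending to one every such cube of side 2 has an interior lattice point. Then $\mu\le L$ for every neighbor.

The vectors of $E$ which have all coordinates at most $L$, and some coordinate less than $\theta$, in absolute value, form a set of volume at most $2(m+1)\kappa\theta(2L)^{n-1}$. This tends to zero, and 2.1 completes the proof of the lemma.

Let $h$ satisfy the inequalities of 6.1. By Carathéodory's theorem,
$$b(h)=\sum_{i\in I}t_i\bar e_i,\qquad |I|=d,\quad 0\le t_i\le(m+1)\kappa L .$$
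Round each $t_i$ up to the nearest number of the form $(\theta/2n)(1+1/n)^j$, with $j=0,1,\dots$, and call the resulting vector $g$. Since $b(h)\ge(\theta/2)\sum\bar e_i$, we have

**6.2**
$$b(h)\le g\le(1+2/n)\,b(h).$$

Each coefficient has $O(n^2\log L)$ possible values. The vector $g$ therefore belongs to a list of at most $\ell^{C_1d}$ vectors, with $C_1$ absolute. This list does not depend on the lattice.

If $\operatorname{vol}P(g)>e^2n^4$, then $P(g)/(1+2/n)$ has volume greater than $n^4$. Choose $c_0\le c_1/2C_1$. Then, with probability tending to one, the conclusion of 2.4 holds for all of these bodies simultaneously. By the second inequality in 6.2, none of the corresponding vectors $g$ can arise from a neighbor.

By the first inequality in 6.2, every neighbor consequently lies in one of the sets $P(g)-P(g)$ with $\operatorname{vol}P(g)\le e^2n^4$. By 2.5 the union of these sets has volume at most
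$$\ell^{C_1d}\,e^2n^4\binom{2n}{n}.$$
By 2.1 and Markov's inequality, the number of non-zero lattice points in the union exceeds $n$ times this quantity with probability at most $1/n$. Theorem 1.3 follows.

## VII. The Application to Integral Data

We return to the case $m=n$. Call a lattice *generic* if none of its neighbors has a zero coordinate. An integral lattice can be generic even though it is degenerate. The next observation is essentially that of Bárány and Scarf [1998].

**7.1 [Lemma].** Every lattice sufficiently close to a non-degenerate lattice is generic and has the same numbers $f_k$.

Let $A$ vary in a small neighborhood of the given matrix. There is a constant such that any simplex $\{x\ge\alpha\}$ of larger size has a point of $AZ^n$ in its interior. The faces containing the origin are therefore determined by comparing the coordinates of $Au$, for $u$ in a fixed finite set of integral vectors. At the given matrix all comparisons between distinct vectors are strict, and so they are unchanged nearby.

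Now let $X_a=\{x\in Z^{n+1}:\sum a_ix_i=0\}$. Multiply the $i$th coordinate by $a_i$, and rescale the lattice to have determinant one. We use two published results.

First, if $a$ is chosen as in 1.4, the resulting lattice converges in distribution to the random lattice as $M\to\infty$ [Marklof, 2010; Marklof, Strömbergsson, 2013]. Second, if $X_a$ is generic, its complex of faces gives the minimal free resolution of the associated ring, so that $\beta_k=f_k$ [Peeva, Sturmfels, 1998].

By 7.1, the probability that $X_a$ is generic tends to one, and $\beta_k$ converges in distribution to the number $f_k$ of a random lattice. Theorem 1.4 is now a consequence of Theorem 1.2.

The same reasoning applies to Gomory's group problem
$$\min\sum_1^n c_jx_j,\qquad \sum_1^n g_jx_j\equiv b\pmod p,\qquad x_j\ge0\text{ and integral}.$$
Let the costs be fixed and positive, let $p$ be prime, and let $g$ be a uniformly chosen non-zero vector modulo $p$. The lattices defined by the homogeneous congruence, after rescaling, converge in distribution to the random lattice as $p\to\infty$ [Goldstein, Mayer, 2003]. We obtain the following conclusion.

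**7.2 [Theorem].** Let $p\to\infty$ and then $n\to\infty$. The number of neighbors in the minimal neighborhood system for this random group problem, divided by $\binom{2n}{n}$, converges to one in probability.

## VIII. A Comparison with the Worst Case

For fixed $n$ the typical value of $\beta_1$ does not grow with $M$. The largest value does grow when $n\ge3$, as Bresinsky [1975] showed. A bound linear in $M$ follows from [Sturmfels, Weismantel, Ziegler, 1995]. The exact order of growth can be found by an elementary argument.

**8.1 [Theorem].** Fix $n\ge3$, and let $q$ be the integral part of $(n+1)/2$. The largest value of $\beta_1$ for $a_0,\dots,a_n\le M$ lies between two positive constant multiples of $M^{1-1/q}$.

For each $b$, consider the non-negative integral solutions of $a\cdot u=b$, and join two of them if their supports meet. It is standard that $\beta_1$ is the sum, over the $b$ which have a solution, of the number of components minus one. Distinct components use disjoint sets of variables, so all but at most one of them use no more than $q$ variables.

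Fix a set $S$ of at most $q$ variables. Let $D$ consist of those $u\ge0$, supported on $S$, for which every solution with the same right-hand side is supported on $S$ and $u$ is lexicographically the least of these solutions. The set $D$ is closed under decreasing coordinates. For $j\notin S$ the numbers $a\cdot u$, with $u\in D$, are distinct modulo $a_j$. Hence $|D|\le M$.

Take a component of a disconnected graph which uses exactly the variables $S$, and let $u$ be its lexicographically least member. Then $u\notin D$. If $u_i>0$, then $u-e_i\in D$, since adding $e_i$ to any solution for $a\cdot u-a_i$ gives a member of the component. Thus $u$ is a minimal vector outside $D$.

Let $R=\lceil M^{1/q}\rceil$. At most $(R+1)^{q-1}$ of these minimal vectors have all coordinates at most $R$, because no two are comparable. For the minimal vectors with $u_i>R$, the sets $\{u-e_i,\dots,u-Re_i\}$ are disjoint subsets of $D$. There are at most $M/R$ such vectors for each $i$. Summing over $i$ and $S$ gives the upper bound.

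For the lower bound, let $R$ be any positive integer. Put $B=(R+2)^{q-1}$, $\gamma_1=0$, and $\gamma_l=(R+2)^{l-2}$ for $2\le l\le q$. Take the coefficients
$$RB+\gamma_l\qquad\text{and}\qquad(R+1)B+\gamma_l\qquad(l=1,\dots,q),$$
repeating one of them if $n+1$ is odd. They have no common factor and do not exceed $(R+2)^q$. For each non-negative integral $v$ with $\sum v_l=R$, put
$$b=R(R+1)B+\sum v_l\gamma_l .$$
These numbers are distinct.

Suppose that a solution for $b$ uses $i$ coefficients of the first kind and $j$ of the second, counted with multiplicity. Then $Ri+(R+1)j\le R(R+1)$, so $i+j\le R+1$, and the terms $\gamma_l$ contribute less than $B$. It follows that $Ri+(R+1)j=R(R+1)$. Therefore $(i,j)$ is $(R+1,0)$ or $(0,R)$.

Both possibilities occur, so the graph for $b$ is disconnected. Hence $\beta_1\ge\binom{R+q-1}{q-1}$, and the theorem follows on taking the largest $R$ with $(R+2)^q\le M$.
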